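# A Short Proof of Exactness for the Penalty Function with General Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Xiao and Tang introduced a smooth penalty function (GOCDF) for optimization under the constraint $X^\top\phi(X)=I_p$ (GOOCP). Their main theorem says that, above an explicit threshold for the penalty parameter, the two problems have the same first-order and second-order stationary points in an explicit neighborhood of a given feasible point. We give a short, self-contained proof with the same threshold and neighborhood. It evaluates one cubic matrix identity along two curves, and needs no Lagrange multipliers, error bounds, Lipschitz estimates for derivatives or formulas for the Hessian operator. It also gives a pointwise condition for exactness whose constant is optimal.

## 1. Introduction

This paper concerns the problem

$$\min_{X\in\mathcal F}\ f(X)\qquad\text{s.t.}\qquad C(X):=X^\top\phi(X)-I=0. \tag{GOOCP}$$

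Here $I=I_p$, the set $\mathcal F\subset\mathbb R^{n\times p}$ is a subspace, $\phi:\mathcal F\to\mathcal F$ is linear, and $f:\mathcal F\to\mathbb R$ is differentiable. The following structure is assumed throughout.

**Assumption 1.1.** Let $\mathcal G:=\operatorname{span}\{X_1^\top X_2: X_1,X_2\in\mathcal F\}$.

1. $\mathcal F$ is closed under right multiplication by elements of $\mathcal G$.
2. Some linear map $\psi:\mathcal G\to\mathcal G$ satisfies $\phi(XT)=\phi(X)\psi(T)$ and $\psi(\phi(X)^\top X)=X^\top\phi(X)$ for all $X\in\mathcal F$ and $T\in\mathcal G$.

This setting is due to Zhang, Liu, Xiao and Tang [1]. It covers the Stiefel manifold and its generalized, symplectic, indefinite and tensor variants. They also require $\phi$ to be injective and self-adjoint, which we will not need. For $\beta>0$, their penalty function on $\mathcal F$ is

$$h(X):=f(\mathcal A(X))+\frac\beta2\|C(X)\|^2,\qquad \mathcal A(X):=\frac32X-\frac12X\phi(X)^\top X. \tag{GOCDF}$$

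Their main result [1, Theorems 3.3 and 3.4] is the local equivalence of GOOCP and GOCDF at first and second order. It is Theorem 3.2 below.

### 1.1. Related Works

Xiao and Liu [2] introduced the penalty for $\phi(X)=X$. Xiao, Liu and Toh [3] developed it into the general constraint dissolving framework, which was extended to constraints of constant rank in [4]. The general theory relies on a local error bound, Lipschitz estimates for several derivatives, and the idempotence of $\mathrm D\mathcal A$ at feasible points. The first-order proof in [1] follows this route. The second-order proof there computes $\nabla^2h$ and the Riemannian Hessian in full, and then examines the tangent, normal and mixed blocks.

The work closest to ours is [2], together with its extension by Jiang, Liu and Xiao [5] to $\phi(X)=BX$ with $B\succeq0$. Two of our ingredients appear in these papers.

- Infeasible stationary points are excluded by testing $\nabla h(Y)$ against $YC(Y)$ in [2, Lemma 2.10 and Theorem 3.1] and [5, Proposition 3.6]. Our Proposition 3.1 adapts this idea.
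- The splitting of a direction as $Z+YS$, with $Z$ tangent, and the corresponding case of our formula (9) are in [5, Proposition 3.11]. There the formula comes from an explicit Hessian and three block computations.

Those computations use the symmetry of $C(Y)$ and $S$, which can fail under Assumption 1.1.

The map $\mathcal A$ is a Newton–Schulz step. It is classical that such a step changes only the self-adjoint factor of a polar decomposition; see [6], and see [7] for generalized polar decompositions. This fact motivates Lemma 3.1.

### 1.2. Contributions

The main simplification is to leave a feasible point $Y$ along the curve $\gamma(t)(I+tS)$, with $\gamma$ feasible, instead of along a straight line. On this curve both the constraint and $\mathcal A$ are explicit. Differentiating once compares the gradients, and differentiating twice compares the Hessians. Both directions of each equivalence follow together, and no mixed block has to be computed.

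The matrix identity behind this calculation also handles infeasible points. We obtain exactness under a single inequality at the point in question (Theorem 3.1). The constants of [1] enter only in a final check of that inequality. No result of [1]–[7] is used in the proof.

### 1.3. Organization

Section 2 fixes the notation and constants and describes the feasible set. Section 3 proves the equivalence, and Section 4 concludes.

## 2. Preliminaries

### 2.1. Notations and terminologies

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, with Frobenius norm $\|\cdot\|$ and spectral norm $\|\cdot\|_2$. Recall that $\|AB\|\le\|A\|_2\|B\|$ and $\|A\|_2\le\|A\|$. Euclidean gradients and Hessians are taken in $\mathcal F$, and $\mathcal M$ is the feasible set of GOOCP.

It is convenient to transpose the constraint. Put

$$E(Y):=C(Y)^\top=\phi(Y)^\top Y-I,\qquad \mathcal S:=\operatorname{span}\{E(V):V\in\mathcal F\}.$$

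The next lemma is the only place where Assumption 1.1 is used.

**Lemma 2.1.** *If $Y\in\mathcal F$ and $S\in\mathcal S$, then $YS\in\mathcal F$ and*

$$I+E(Y+YS)=(I+S)\,(I+E(Y))\,(I+S). \tag{1}$$

*Proof.* The matrices $T$ with $YT\in\mathcal F$ and $\phi(YT)=\phi(Y)T^\top$ form a linear space containing $I$. By Assumption 1.1, this space contains $\phi(V)^\top V$ for every $V\in\mathcal F$, since that matrix lies in $\mathcal G$ and $\psi$ sends it to its transpose. So the space contains $\mathcal S$. Hence $\phi(Y+YS)^\top=(I+S)\phi(Y)^\top$, and right multiplication by $Y(I+S)$ gives (1). ∎

### 2.2. Constants

The following constants are needed only in Theorem 3.2. Given $X\in\mathcal M$, the paper [1] takes closed balls $\Delta_X,\Omega_X\subset\mathcal F$ centered at $X$, with radii $\rho_X$ and $\varepsilon_X$ respectively. It also uses:

- $L=L_\phi$, the operator norm of $\phi$;
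- $M=M_{X,f}:=\sup_{Y\in\Delta_X}\|\nabla f(\mathcal A(Y))\|$;
- $\alpha=\alpha_{\mathcal A}$, a constant chosen so that $\|Y\|\le\alpha/3$ on $\Delta_X$;
- $\delta=\delta_{C,X}$, the smallest positive singular value of $\mathrm DC(X)$.

The word "positive" is implicit in [1], which divides by $\delta$ although $\mathrm DC(X)$ vanishes on tangent vectors. Our proof allows any $\delta$ with $0<\delta\le\|\mathrm DC(X)\|_{\rm op}$ and any $\rho_X>0$.

In [1], the radius $\varepsilon_X$ is a minimum of four terms, and the threshold $\tilde\beta_X$ is at least a maximum of three terms. We use only the following part of these definitions:

$$\varepsilon_X\le\min\left\{\frac{\rho_X}2,\ \frac{\delta}{2\alpha^2L^2+6L}\right\},\qquad \tilde\beta_X\ge\frac{2\alpha^3L^2M+30\alpha LM}{3\delta^2}. \tag{2}$$

### 2.3. Riemannian structure of $\mathcal M$

**Proposition 2.1.** *The set $\mathcal M$ is an embedded submanifold of $\mathcal F$. If $Y\in\mathcal M$, then every $W\in\mathcal F$ can be written as $W=Z+YS$ with $Z\in T_Y\mathcal M$ and $S\in\mathcal S$.*

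*Proof.* For $Y\in\mathcal M$ and $S\in\mathcal S$, identity (1) gives $\mathrm DE(Y)[YS]=2S$. Thus $E:\mathcal F\to\mathcal S$ has a surjective differential at every point of $\mathcal M=E^{-1}(0)$. By the submersion theorem [8, Chapter 3], such a level set is an embedded submanifold with $T_Y\mathcal M=\ker\mathrm DE(Y)$. Now take $S=\frac12\mathrm DE(Y)[W]$ and $Z=W-YS$. ∎

### 2.4. Optimality conditions

Let $\operatorname{grad}f$ and $\operatorname{hess}f$ be the Riemannian gradient and Hessian for the metric that $\mathcal M$ inherits from $\mathcal F$. As in [1], all second-order statements assume that $f$ is twice differentiable.

**Definition 1.** A point $Y$ is *first-order stationary* for GOOCP if $Y\in\mathcal M$ and $\operatorname{grad}f(Y)=0$, and for GOCDF if $\nabla h(Y)=0$. It is *second-order stationary* if, in addition, $\operatorname{hess}f(Y)\succeq0$ on $T_Y\mathcal M$, respectively $\nabla^2h(Y)\succeq0$ on $\mathcal F$.

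Each $Z\in T_Y\mathcal M$ is the velocity $\gamma'(0)$ of a smooth curve $\gamma$ in $\mathcal M$ with $\gamma(0)=Y$. Along this curve $(f\circ\gamma)'=\langle\operatorname{grad}f\circ\gamma,\gamma'\rangle$, and $\operatorname{hess}f(Y)[Z]$ is the tangential part of $(\operatorname{grad}f\circ\gamma)'(0)$ [8, Chapter 5]. The product rule therefore gives

$$(f\circ\gamma)''(0)=\langle Z,\operatorname{hess}f(Y)[Z]\rangle\qquad\text{if }\operatorname{grad}f(Y)=0. \tag{3}$$

## 3. Exactness of the penalty function

### 3.1. Constraint dissolving mapping

**Lemma 3.1.** *Let $Y\in\mathcal F$ and $E=E(Y)$. If $S\in\mathcal S$ commutes with $E$, then*

$$E(Y+YS)=E+(I+E)(2S+S^2), \tag{4}$$

$$\mathcal A(Y+YS)=\mathcal A(Y)-\tfrac32YES-\tfrac12Y(I+E)(3S^2+S^3). \tag{5}$$

*Proof.* By (1), $I+E(Y+YS)=(I+E)(I+S)^2$, which is (4). Consequently

$$\mathcal A(Y+YS)=\tfrac32Y(I+S)-\tfrac12Y(I+E)(I+S)^3,$$

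and expanding the cube gives (5). ∎

We apply the lemma in two cases where commutation is automatic: when $S$ is a multiple of $E$, and when $E=0$.

### 3.2. Constraint dissolving function

Both cases lead to the same quadratic form on $\mathcal S$,

$$Q_Y(S):=2\beta\|S\|^2-\tfrac32\langle\nabla f(\mathcal A(Y)),YS^2\rangle. \tag{6}$$

**Proposition 3.1.** *For every $Y\in\mathcal F$, with $E=E(Y)$,*

$$\langle\nabla h(Y),YE\rangle=Q_Y(E)+2\beta\langle E,E^2\rangle. \tag{7}$$

*Proof.* Taking $S=tE$ in Lemma 3.1 shows that $\mathrm DE(Y)[YE]=2(E+E^2)$ and $\mathrm D\mathcal A(Y)[YE]=-\frac32YE^2$. Apply the chain rule to $h=f\circ\mathcal A+\frac\beta2\|E(\cdot)\|^2$. ∎

**Proposition 3.2.** *Let $Y\in\mathcal M$ and $W=Z+YS$, with $Z\in T_Y\mathcal M$ and $S\in\mathcal S$. Then*

$$\langle\nabla h(Y),W\rangle=\langle\operatorname{grad}f(Y),Z\rangle. \tag{8}$$

*In particular, $\nabla h(Y)=0$ if and only if $\operatorname{grad}f(Y)=0$. If these gradients vanish and $f$ is twice differentiable, then*

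$$\langle W,\nabla^2h(Y)[W]\rangle=\langle Z,\operatorname{hess}f(Y)[Z]\rangle+2Q_Y(S). \tag{9}$$

*Proof.* Choose a smooth curve $\gamma$ in $\mathcal M$ with $\gamma(0)=Y$ and $\gamma'(0)=Z$. The curve $c(t):=\gamma(t)(I+tS)$ lies in $\mathcal F$, with $c(0)=Y$ and $c'(0)=W$. Since $E(\gamma(t))=0$ and $\mathcal A(\gamma(t))=\gamma(t)$, Lemma 3.1 gives

$$h(c(t))=f(a(t))+\frac\beta2\,t^2\|2S+tS^2\|^2,\qquad a(t):=\gamma(t)\left(I-\tfrac32t^2S^2-\tfrac12t^3S^3\right). \tag{10}$$

The curves $a$ and $\gamma$ have the same position and velocity at $t=0$, while $a''(0)=\gamma''(0)-3YS^2$.

Differentiating (10) once at $t=0$ gives (8). Here $Z$ is an arbitrary tangent vector, and $W$ ranges over $\mathcal F$ by Proposition 2.1. So the two gradients vanish together. When they vanish, differentiating (10) twice gives

$$\langle W,\nabla^2h(Y)[W]\rangle=(f\circ\gamma)''(0)-3\langle\nabla f(Y),YS^2\rangle+4\beta\|S\|^2.$$

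By (3) and (6), this is (9). ∎

### 3.3. Equivalence of stationary points

Put $\mu(Y):=\|Y^\top\nabla f(\mathcal A(Y))\|_2$.

**Theorem 3.1.** *Suppose that Assumption 1.1 holds, $\beta>0$, and $Y\in\mathcal F$ satisfies*

$$\beta\,\bigl(1-\|C(Y)\|_2\bigr)>\tfrac34\,\mu(Y). \tag{11}$$

*Then $Y$ is first-order stationary for GOCDF if and only if it is first-order stationary for GOOCP. If $f$ is twice differentiable, the same holds for second-order stationarity.*

*Proof.* Let $G=\nabla f(\mathcal A(Y))$ and $E=E(Y)$. We have $\langle G,YS^2\rangle=\langle Y^\top GS^\top,S\rangle\le\mu(Y)\|S\|^2$. Hence, by (11),

$$Q_Y(S)\ge\left(2\beta-\tfrac32\mu(Y)\right)\|S\|^2>2\beta\|E\|_2\|S\|^2\qquad\text{for all }0\ne S\in\mathcal S. \tag{12}$$

If $E\ne0$, then (7), (12) and $|\langle E,E^2\rangle|\le\|E\|_2\|E\|^2$ give $\langle\nabla h(Y),YE\rangle>0$. So $Y$ is stationary for neither problem.

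If $E=0$, the first-order equivalence is part of Proposition 3.2. Suppose that both gradients vanish and $f$ is twice differentiable. If $\nabla^2h(Y)\succeq0$, then (9) with $S=0$ gives $\operatorname{hess}f(Y)\succeq0$. Conversely, if $\operatorname{hess}f(Y)\succeq0$, then both terms on the right of (9) are nonnegative, the second by (12). Since $W$ ranges over $\mathcal F$, we get $\nabla^2h(Y)\succeq0$. ∎

It remains to check that the hypotheses of [1] imply (11).

**Theorem 3.2** ([1, Theorems 3.3 and 3.4]). *Suppose that Assumption 1.1 holds, $X\in\mathcal M$, and $\beta>\tilde\beta_X$. Then GOCDF and GOOCP have the same first-order stationary points in $\Omega_X$. If $f$ is twice differentiable, they also have the same second-order stationary points in $\Omega_X$.*

*Proof.* From $\mathrm DC(X)[W]=W^\top\phi(X)+X^\top\phi(W)$ and $\|X\|\le\alpha/3$ we get $\delta\le\frac23\alpha L$. Substituting this in (2) yields

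$$\varepsilon_X\le\frac1{3\alpha L},\qquad \beta>\tfrac32\alpha M\ge0.$$

Every $Y\in\Omega_X\subset\Delta_X$ satisfies $\mu(Y)\le\frac13\alpha M$ and

$$\|C(Y)\|_2\le\|(Y-X)^\top\phi(Y)+X^\top\phi(Y-X)\|\le\tfrac23\alpha L\,\varepsilon_X\le\tfrac29.$$

Therefore $\beta(1-\|C(Y)\|_2)\ge\frac79\beta>\frac76\alpha M\ge\frac34\mu(Y)$, and Theorem 3.1 applies. ∎

The proof is now complete. The two remarks below show that the constant in (11) and the choice of splitting both matter.

**Remark 1.** The constant $\frac34$ in (11) is optimal at both orders. Take $\mathcal F=\mathbb R$ and $\phi(y)=f(y)=y$, so that $h'(y)=(y^2-1)(2\beta y-\frac32)$. For $\beta>\frac34$, the infeasible point $y=3/(4\beta)$ is stationary for GOCDF, and the two sides of (11) are equal there. For $\beta<\frac34$, the isolated feasible point $y=1$ is second-order stationary for GOOCP and has $\mu(1)=1$, but $h''(1)=4\beta-3<0$.

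**Remark 2.** The splitting $W=Z+YS$ is oblique in general. The second-order argument in [1] uses the orthogonal splitting instead, through the assertion that $\langle N,\nabla^2h(Y)[Z]\rangle=0$ at a feasible stationary point for normal $N$ and tangent $Z$ [1, Lemma 3.4]. That assertion can fail. On $\mathcal F=\mathbb R^2$, take

$$\phi(x)=\begin{pmatrix}1&1\\1&2\end{pmatrix}x,\qquad f(x)=\tfrac12x_2^2,\qquad Y=(1,0)^\top.$$

Then $Y$ is stationary, $N=(1,1)^\top$ is normal, and $Z=(1,-1)^\top$ is tangent. However, $\nabla^2h(Y)=\operatorname{diag}(0,1)+4\beta NN^\top$, so $\langle N,\nabla^2h(Y)[Z]\rangle=-1$. Our proof shows that the theorem of [1] nevertheless holds with its stated constants.

## 4. Conclusion

The equivalence of GOOCP and GOCDF follows from the behavior of the constraint under right multiplication by $I+S$. The curve $Y(I+tE(Y))$ excludes infeasible stationary points, and the curve $\gamma(t)(I+tS)$ matches the first-order and second-order conditions at feasible points. Both steps are controlled by the quadratic form $Q_Y$. The resulting condition (11) holds throughout the neighborhood of [1] whenever $\beta$ exceeds the threshold given there.

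## References

Statement numbers for [1], [2] and [5] refer to the arXiv versions.

[1] Y. Zhang, X. Liu, N. Xiao, C. Tang, Improved penalty function approaches for optimization problems with general orthogonality, arXiv:2604.26484 (2026).

[2] N. Xiao, X. Liu, Solving optimization problems over the Stiefel manifold by smooth exact penalty functions, arXiv:2110.08986 (2021).

[3] N. Xiao, X. Liu, K.-C. Toh, Dissolving constraints for Riemannian optimization, arXiv:2203.10319 (2022).

[4] N. Xiao, X. Hu, X. Liu, K.-C. Toh, CDOpt: a Python package for a class of Riemannian optimization, arXiv:2212.02698 (2022).

[5] L. Jiang, X. Liu, N. Xiao, A smooth locally exact penalty method for optimization problems over generalized Stiefel manifolds, arXiv:2602.05631 (2026).

[6] Å. Björck, C. Bowie, An iterative algorithm for computing the best estimate of an orthogonal matrix, SIAM J. Numer. Anal. 8 (1971) 358–364.

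[7] N. J. Higham, C. Mehl, F. Tisseur, The canonical generalized polar decomposition, SIAM J. Matrix Anal. Appl. 31 (2010) 2163–2180.

[8] P.-A. Absil, R. Mahony, R. Sepulchre, Optimization Algorithms on Matrix Manifolds, Princeton University Press, 2008.
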